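# On the Worst–Case Length of the Dual Sequence of the Modified Barrier Function Method

Claude

*Autonomous unpublished manuscript*

*The multipliers of the Modified Barrier Function Method (MBFM) are known to converge. We determine how far they can travel. We assume only that the subproblems have minimizers and are solved exactly, and we compare the length $\ell$ of the dual sequence with its diameter $\delta$, both in the Hellinger distance. For convex quadratic programs with $m$ constraints, $\ell\le 23\,m\,9^m\delta$ for every positive start and all positive penalty parameters. Linear programs show that exponential growth in $m$ cannot be avoided. For general convex programs, $\ell\le C_m\delta\,(1+\log^*(\delta^2/\mu))^{m-1}$, where $\mu$ is the smallest initial multiplier and $\log^*$ is the iterated logarithm. For each fixed $m$ this order is attained with piecewise linear objectives and growing penalty parameters. If a dual solution exists, we obtain a priori bounds on $\ell$ and on the weighted sum of the primal objective errors.*

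## 1. Foundations

We study the program

$$
\text{(P)}\qquad \min\ f(x)\quad\text{subject to}\quad g_j(x)\ge 0,\quad j=1,\dots,m,
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and the $g_j:\mathbb R^n\to\mathbb R$ are concave. We write (QP) for the case $f(x)=\frac12x^TQx+c^Tx$, $g(x)=Ax-b$, with $Q$ symmetric and positive semidefinite. The Lagrangian is $L(x,\lambda):=f(x)-\lambda^Tg(x)$. The dual functional $d(\lambda):=\inf_xL(x,\lambda)$ is concave and upper semicontinuous. The dual program (D) maximizes $d$ over $\lambda\ge0$, and $d^*$ denotes its value.

Polyak's MBFM [12] uses the function $\mathcal F(x,\lambda,k):=f(x)-\frac1k\sum_j\lambda_j\log(1+kg_j(x))$. From a start $\lambda^0>0$ and penalty parameters $k^\nu>0$ it computes

$$
x^\nu\in\arg\min_x\mathcal F(x,\lambda^\nu,k^\nu),\qquad \lambda_j^{\nu+1}:=\frac{\lambda_j^\nu}{1+k^\nu g_j(x^\nu)}. \tag{1}
$$

We suppose throughout that the minimizers in (1) exist. A sufficient condition is

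**Assumption A:** (P) has a nonempty and bounded set of solutions.

Indeed, along a direction of recession of $\mathcal F$ each $g_j$ is bounded below and $f$ grows at most logarithmically. Such a direction is therefore a direction of recession of the solution set.

Roots, products and quotients of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. We use the *Hellinger distance* $h(p,q):=\|\sqrt p-\sqrt q\|$ and the *Bregman distance* $\mathcal D(p,q):=\sum_j[p_j\log(p_j/q_j)-p_j+q_j]$. The inequalities $1-1/t\le\log t\le t-1$ give

$$
h(p,q)^2\le\mathcal D(p,q)\le\sum_j(p_j-q_j)^2/q_j. \tag{2}
$$

For the first $N\le\infty$ steps of the method we put

$$
\ell:=\sum_{\nu<N}h(\lambda^\nu,\lambda^{\nu+1}),\qquad \delta:=\sup_{\nu,r\le N}h(\lambda^\nu,\lambda^r),\qquad \mu:=\min_j\lambda_j^0 .
$$

The iterated logarithm is defined by $\log^*t:=0$ for $t\le1$ and $\log^*t:=1+\log^*(\log t)$ for $t>1$. It is nondecreasing, and $\log^*(4t)\le\log^*t+2$.

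The following facts are standard (cf. [8, 10]).

Proposition 1. *Let $v^\nu:=1-\lambda^\nu/\lambda^{\nu+1}=-k^\nu g(x^\nu)$. Then $d(\lambda^{\nu+1})=L(x^\nu,\lambda^{\nu+1})$, the values $d(\lambda^\nu)$ are nondecreasing, and for all $\lambda\ge0$*

$$
k^\nu\big(d(\lambda)-d(\lambda^{\nu+1})\big)\le(v^\nu)^T(\lambda-\lambda^{\nu+1})\le\mathcal D(\lambda,\lambda^\nu)-\mathcal D(\lambda,\lambda^{\nu+1}). \tag{3}
$$

Proof. The optimality condition in (1) says that $0\in\partial_xL(x^\nu,\lambda^{\nu+1})$. This gives the formula for $d(\lambda^{\nu+1})$, and $d(\lambda)\le L(x^\nu,\lambda)$ gives the first inequality. The second follows from $\log(\lambda_j^{\nu+1}/\lambda_j^\nu)\ge v_j^\nu$. For $\lambda=\lambda^\nu$ the middle term of (3) is nonpositive, which proves monotonicity. ∎

Krumke [10] proved that the dual sequence for (QP) converges to a solution of (D) if Assumption A holds and the $k^\nu$ are bounded away from zero. Convergence theorems for general convex programs are given in [8, 9, 13, 15], and Powell [14] analyzed the primal sequence for linear programs. These results do not bound $\ell$.

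For the Euclidean proximal method, the theory of self–contracted curves bounds the length by the diameter times a constant depending only on the dimension [5, 11]. Zolotov [16] extended that theory to a class of metric spaces. It does not cover the MBFM, because $\sqrt{\mathcal D}$ is not a metric and is not comparable to $h$ near the boundary of the orthant. For subanalytic or definable objectives, Chen and So [3] and Chen, Fan and So [2] prove convergence of Bregman iterations, and in [2] finite length of the mirror flow. They use Kurdyka–Łojasiewicz inequalities, whose constants depend on the objective.

We show that the worst ratio $\ell/\delta$ over quadratic programs is $2^{\Theta(m)}$ (Theorems 1 and 4). Over all convex programs, with $m$ fixed, it has the order $(1+\log^*(\delta^2/\mu))^{m-1}$ (Theorems 2 and 5). Thus the analogue of the Euclidean theorem holds for (QP) and fails for (P) when $m\ge2$. Theorem 3 gives the resulting strengthening of the main theorem of [10].

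## 2. Length of the Dual Sequence for Quadratic Programs

We first observe that each step is almost a Hellinger projection onto a superlevel set of $d$, whatever the penalty parameter.

Lemma 1. *If $w\ge0$ and $d(w)\ge d(\lambda^{\nu+1})$, then $h(\lambda^\nu,\lambda^{\nu+1})\le\sqrt2\,h(\lambda^\nu,w)$.*

Proof. For $\alpha,\beta>0$ and $\omega\ge0$, expanding both sides shows that

$$
2(\sqrt\omega-\sqrt\alpha)^2-(\sqrt\beta-\sqrt\alpha)^2-\Big(1-\frac\alpha\beta\Big)(\omega-\beta)=\frac\omega\beta(\sqrt\beta-\sqrt\alpha)^2+2\sqrt{\frac\alpha\beta}\,(\sqrt\omega-\sqrt\beta)^2\ge0 .
$$

Insert $(\alpha,\beta,\omega)=(\lambda_j^\nu,\lambda_j^{\nu+1},w_j)$, sum over $j$, and use $(v^\nu)^T(w-\lambda^{\nu+1})\ge0$ from (3). ∎

The next lemma is a variant of the talweg estimate of D'Acunto and Kurdyka [4], and its proof follows their idea. We use Bézout's bound: a square polynomial system has at most as many nonsingular solutions as the product of its degrees [1, Section 11.5].

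Lemma 2. *Let $\Phi$ be a polynomial of degree at most four on $\mathbb R^m$, and let $B$ be a closed ball of radius $2\delta>0$. Put $\sigma(r):=\inf\{\|\nabla\Phi(z)\|:z\in B,\ \Phi(z)=r\}$, with $\inf\emptyset=\infty$. Then $\int_{\mathbb R}dr/\sigma(r)\le5\pi m9^m\delta$.*

Proof. After a translation and a dilation, $B$ is centered at $0$ and $\delta=1$. Fix $\varepsilon>0$ and put

$$
\omega(z):=1+\|z\|^2,\qquad W(z):=\omega(z)^2\|\nabla\Phi(z)\|^2+\varepsilon\|z-a\|^2 .
$$

By Sard's theorem we can choose $a$ with $\|a\|\le1$ such that $0$ is a regular value of $(z,\tau)\mapsto\nabla W(z)-\tau\nabla\Phi(z)$. The zero set $\Gamma\subset\mathbb R^{m+1}$ of this map is then a smooth curve, given by $m$ equations of degree at most nine.

Almost every $y$ is a regular value of the coordinate $z_j$ on $\Gamma$. For such $y$, the points of $\Gamma\cap\{z_j=y\}$ are nonsingular solutions of a square system, so there are at most $9^m$ of them. The area formula yields

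$$
\int_\Gamma\frac{\|dz\|}{\omega}\le\sum_j\int_\Gamma\frac{|dz_j|}{1+z_j^2}\le\pi m9^m .
$$

Let $r$ be a regular value of $\Phi$ with $\sigma(r)<\infty$. The coercive function $W$ attains its minimum on $\{\Phi=r\}$ at some point $z$, and by Lagrange's rule $(z,\tau)\in\Gamma$ for some $\tau$. Comparing with the points of $B$ gives $\omega(z)^2\|\nabla\Phi(z)\|^2\le W(z)\le25\sigma(r)^2+9\varepsilon$. Almost every $r$ is regular, so the area formula for $\Phi$ on $\Gamma$ gives

$$
\int_{\mathbb R}\frac{dr}{\sqrt{25\sigma(r)^2+9\varepsilon}}\le\int_{\Gamma\cap\{\nabla\Phi\ne0\}}\frac{|d\Phi|}{\omega\|\nabla\Phi\|}\le\int_\Gamma\frac{\|dz\|}{\omega}\le\pi m9^m .
$$

Now let $\varepsilon\downarrow0$. ∎

This leads to our first main result.

Theorem 1. *For every program* (QP), *every $\lambda^0>0$, all $k^\nu>0$ and all $N\le\infty$,*

$$
\ell\le23\,m\,9^m\,\delta .
$$

Proof. We may assume $N<\infty$ and $\delta>0$. Let $Q^+$ be the pseudoinverse of $Q$ and $\Pi$ the orthogonal projection onto $\ker Q$. For $s>0$ put

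$$
d_s(\lambda):=b^T\lambda-\tfrac12(A^T\lambda-c)^TQ^+(A^T\lambda-c)-s\|\Pi(A^T\lambda-c)\|^2 .
$$

This is a concave polynomial of degree at most two. It equals $d$ wherever $d$ is finite, and it decreases pointwise to $d$ as $s\to\infty$. Apply Lemma 2 to $\Phi(z):=d_s(z_1^2,\dots,z_m^2)$ and the ball $B$ with center $\sqrt{\lambda^0}$.

Fix $1\le\nu<N$ and put $r_\nu:=d(\lambda^\nu)$ and $I_\nu:=\int_{r_\nu}^{r_{\nu+1}}dr/\sigma(r)$. We claim that some $w\ge0$ satisfies

$$
d_s(w)\ge r_{\nu+1}\quad\text{and}\quad h(\lambda^\nu,w)\le I_\nu. \tag{4}
$$

If $r_\nu=r_{\nu+1}$, take $w=\lambda^\nu$. Otherwise follow the flow $\dot z=\nabla\Phi(z)$ from $z(0)=\sqrt{\lambda^\nu}$, and write $\lambda(t):=z(t)^2$. Let $T\le\infty$ be the first time at which $\Phi(z)=r_{\nu+1}$ or $\|z-z(0)\|=\delta$.

Before time $T$ the trajectory lies in $B$. It stays positive, because $\dot z=2z\,\nabla d_s(\lambda)$. It meets no critical point of $\Phi$, because a positive critical point would maximize the concave function $d_s$. We may therefore parametrize it by $r=\Phi(z)$, and its length is at most $I_\nu$. There are three cases.

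* If $T<\infty$ and $\Phi(z(T))=r_{\nu+1}$, take $w=\lambda(T)$.
* If $T<\infty$ and $\|z(T)-z(0)\|=\delta$, then $I_\nu\ge\delta$, and we take $w=\lambda^{\nu+1}$.
* If $T=\infty$, then $\lambda(t)$ has a limit $w$. By concavity,
$$
\tfrac{d}{dt}\mathcal D(\lambda^{\nu+1},\lambda(t))=4\nabla d_s(\lambda(t))^T(\lambda(t)-\lambda^{\nu+1})\le-4\big(r_{\nu+1}-d_s(\lambda(t))\big).
$$
Since $\mathcal D\ge0$, this forces $d_s(w)=r_{\nu+1}$.

This proves (4). Denote the points obtained by $w^{\nu,s}$. Lemma 2 gives $\sum_{\nu=1}^{N-1}h(\lambda^\nu,w^{\nu,s})\le5\pi m9^m\delta$ for every $s$. Along some sequence $s\to\infty$, each $w^{\nu,s}$ therefore converges to a point $w^\nu$.

For $s\ge s_0$ we have $d_{s_0}(w^{\nu,s})\ge r_{\nu+1}$. Hence $d_{s_0}(w^\nu)\ge r_{\nu+1}$ for every $s_0$, and so $d(w^\nu)\ge r_{\nu+1}$. The first step has length at most $\delta$, and Lemma 1 applies to the others. Thus $\ell\le\delta+5\sqrt2\,\pi m9^m\delta\le23\,m\,9^m\delta$. ∎

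## 3. Length of the Dual Sequence for Convex Programs

For positive vectors $p^0,\dots,p^N$ with $N<\infty$, put $\rho(s,u):=\mathcal D(p^u,p^s)^{1/2}$ for $s\le u$. We call the sequence *contracting* if $\rho(s,u)$ is nonincreasing in $s$. This property passes to subsequences, and the dual sequence has it by Proposition 1. In Lemmas 3 to 5 the sequence is contracting and $R$ is an upper bound for $\rho(0,u)$, hence for all values of $\rho$.

Let $\theta:=1/(6m)$ and $K:=2^{m2^m}$. A triple $s<t<u$ is *straight* if $\rho(s,u)-\rho(t,u)\ge\theta\rho(s,t)$.

Lemma 3. *Every set of more than $K$ indices contains a straight triple.*

Proof. Consider first positive scalars with $\beta$ between $\alpha$ and $\gamma$. Put $X:=\mathcal D(\beta,\alpha)^{1/2}$, $Y:=\mathcal D(\gamma,\beta)^{1/2}$ and $\kappa:=\log(\beta/\alpha)$. Then $(\gamma-\beta)\kappa\ge0$ and

$$
\mathcal D(\gamma,\alpha)-Y^2=X^2+(\gamma-\beta)\kappa,\qquad X^2=\beta(e^{-\kappa}-1+\kappa),\qquad Y^2\le(\gamma-\beta)^2/\beta .
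$$

If $\kappa\ge-1$, then $X^2\le\beta\kappa^2$, so $(\gamma-\beta)\kappa\ge XY$. If $\kappa<-1$, then $\gamma\le\beta$ and $Y^2\le\beta\le X^2/(e-2)$, so $Y\le2X$. In both cases

$$
\mathcal D(\gamma,\alpha)-Y^2\ge(X^2+XY)/3. \tag{5}
$$

We continue with a pigeonhole argument of Erdős–Szekeres type. Color each pair $s<t$ of the given indices by the set $\{j:p_j^t\ge p_j^s\}$ together with a coordinate $l$ that maximizes $\mathcal D(p_l^t,p_l^s)$. There are $m2^m$ colors. Hence for some $t<u$, the pairs ending in $t$ show the same set of colors as the pairs ending in $u$. In particular, some pair $(s,t)$ has the color of $(t,u)$.

In every coordinate, $p^t$ then lies between $p^s$ and $p^u$. Sum (5) over the coordinates and keep only the term $l$ on the right. This gives

$$
\rho(s,u)^2-\rho(t,u)^2\ge\frac{\rho(s,t)^2+\rho(s,t)\rho(t,u)}{3m}\ge\theta^2\rho(s,t)^2+2\theta\rho(s,t)\rho(t,u),
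$$

so the triple is straight. ∎

The idea of bounding the length by discarding the middle points of such triples is due to Zolotov [16, Lemma 11]. His proof uses the triangle inequality. The following charging argument does not.

Lemma 4. *We have $\sum_{t=1}^N\rho(t-1,t)\le E_mR$, where $E_m:=K(K/\theta)^K$.*

Proof. We construct index sets $S_N:=\{N\},S_{N-1},\dots,S_0$. To obtain $S_s$, begin with $S_{s+1}\cup\{s\}$. As long as the current set contains a straight triple $(s,t,u)$, delete $t$, put $\tau(t):=s$, and call $u$ the *parent* of $t$. By induction no $S_s$ contains a straight triple, so $|S_s|\le K$. The indices $t\ge1$ in $S_0$ are called *roots*, and for them we put $\tau(t):=0$.

For $t\ge1$ define

$$
I(t):=\{\tau(t),\dots,t-1\},\qquad e(t):=\rho(\tau(t),t)\ge\rho(t-1,t).
$$

We have $i\in I(t)$ exactly when $t\in S_{i+1}$. Thus each $i$ lies in at most $K$ of the sets $I(t)$. If $u$ is the parent of $t$, then $I(t)\subset I(u)$, because $u>t$ was still present when $t$ was deleted. So $t$ and all its ancestors belong to $S_t$, and there are at most $K$ generations.

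Fix $u$ and put $\eta_i:=\rho(i,u)-\rho(i+1,u)\ge0$ for $i<u$. For a child $t$ of $u$, straightness gives

$$
\theta e(t)\le\rho(\tau(t),u)-\rho(t,u)=\sum_{i\in I(t)}\eta_i .
$$

Summing over the children, we obtain $\theta\sum_te(t)\le K\sum_{i\in I(u)}\eta_i=Ke(u)$. The roots contribute at most $KR$. Hence $\sum_te(t)\le KR\sum_{i<K}(K/\theta)^i\le E_mR$. ∎

The number $R$ may be far larger than the Hellinger diameter. This happens only through coordinates that grow from very small values, and we now count how often they can do so.

Lemma 5. *Suppose that the sequence has $h$–diameter at most $\varepsilon>0$, and that each $p^t$ has a coordinate of size at least $\varepsilon^2/(16m)$. Then, with $E_m'$ depending only on $m$,*

$$
\sum_{t=1}^N\min\{\rho(t-1,t),\varepsilon\}\le E_m'\,\varepsilon\,\big(3+\log^*(R^2/\varepsilon^2)\big)^{m-1}.
$$

Proof. Both $\mathcal D$ and $h^2$ are homogeneous of degree one, so we may take $\varepsilon=1$. Put $t_0:=0$, and let $t_{i+1}$ be the first $u>t_i$ with $\rho(t_i,u)^2>9m$, as long as there is one. This produces $t_0<\dots<t_q$ and cuts the sequence into $q+1$ blocks. By Lemma 4, each block together with the step leaving it contributes at most $3\sqrt m\,E_m+1$. It remains to bound $q$.

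For $i<i'$ we have $\rho(t_i,t_{i'})^2\ge\rho(t_{i'-1},t_{i'})^2>9m$. So in some coordinate $l$, the values $\alpha:=p_l^{t_i}$ and $\beta:=p_l^{t_{i'}}$ satisfy $\mathcal D(\beta,\alpha)>9$. We call any such pair an *$l$–jump* from $t_i$ to $t_{i'}$.

For a jump, (2) and $|\sqrt\beta-\sqrt\alpha|\le1$ give $9<(1+\sqrt{\beta/\alpha})^2$, that is, $\beta>4\alpha$. Then $\sqrt\beta<1+\frac12\sqrt\beta$, and also $\mathcal D(\beta,\alpha)\le\beta\log(\beta/\alpha)$. Therefore

$$
\beta<4\quad\text{and}\quad\beta\log(\beta/\alpha)>9. \tag{6}
$$

It follows that $4/\alpha>e^{4/\beta}$ and $\log^*(4/\alpha)\ge1+\log^*(4/\beta)$. So a chain of successive $l$–jumps starting at the value $\alpha$ has at most $\log^*(4/\alpha)$ jumps.

If a chain begins with the values $\alpha,\beta,\gamma$, then (6) gives

$$
R^2\ge\mathcal D(\gamma,\alpha)\ge\gamma\big(\log(\beta/\alpha)-1\big)\ge\gamma/\beta .
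$$

Applying (6) to the second jump, we find $9<\gamma\log R^2$, and hence $4/\gamma\le R^2$. Thus every chain has at most $2+\log^*R^2$ jumps.

Label $t_i$ by the vector whose $l$–th entry is the largest number of successive $l$–jumps starting at $t_i$. This entry decreases strictly along an $l$–jump, so the labels are distinct. By hypothesis, each label has an entry that is at most $\log^*(64m)$. Consequently $q+1\le m(1+\log^*(64m))(3+\log^*R^2)^{m-1}$. ∎

We can now prove the second main result.

Theorem 2. *There is a constant $C_m$, depending only on $m$, such that for every program* (P), *every $\lambda^0>0$, all $k^\nu>0$ and all $N\le\infty$,*

$$
\ell\le C_m\,\delta\,\big(1+\log^*(\delta^2/\mu)\big)^{m-1}.
$$

Proof. We may assume $N<\infty$ and $\delta>0$. Take $p^\nu:=\lambda^\nu$ and $R:=\max_u\rho(0,u)$. By (2),

$$
R^2\le\delta^2(2+\delta/\sqrt\mu)^2\le16\,\delta^2\max\{1,\delta^2/\mu\}.
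$$

With $\varepsilon_i:=2^{-i}\delta$ this gives

$$
3+\log^*(R^2/\varepsilon_i^2)\le(7+2i)\big(1+\log^*(\delta^2/\mu)\big). \tag{7}
$$

Let shell $0$ consist of the iterates with $\|\sqrt{\lambda^\nu}\|>\delta/4$, and shell $i\ge1$ of those with $\varepsilon_i/4<\|\sqrt{\lambda^\nu}\|\le\varepsilon_i/2$. Any two iterates in shells numbered $i$ or higher have distance at most $\varepsilon_i$. The subsequence in shell $i$ satisfies the hypotheses of Lemma 5 with $\varepsilon=\varepsilon_i$.

Assign each step to the smaller of the shell numbers of its two endpoints. A step assigned to $i$ has length at most $\varepsilon_i$. Let $u_1<\dots<u_q$ be the indices in shell $i$. With at most two exceptions, a step $(t-1,t)$ assigned to $i$ is the first or the last step of some interval $[u_r,u_{r+1}]$. By (2) and the contraction property, its length is then at most

$$
h(\lambda^{t-1},\lambda^{u_{r+1}})+h(\lambda^t,\lambda^{u_{r+1}})\le2\rho(u_r,u_{r+1}).
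$$

So the steps assigned to $i$ have total length at most $2\varepsilon_i+4\sum_r\min\{\rho(u_r,u_{r+1}),\varepsilon_i\}$. Lemma 5 and (7) give the theorem with $C_m:=\sum_{i\ge0}2^{-i}\big(2+4E_m'(7+2i)^{m-1}\big)$. ∎

## 4. Convergence Properties of the Dual and the Primal Sequence

When (D) is solvable, the diameter can be estimated in advance.

Theorem 3. *Let $\lambda^*$ solve* (D), *put $\Delta:=\mathcal D(\lambda^*,\lambda^0)$, and let $N=\infty$. Then*

$$
\ell\le46\,m\,9^m\sqrt\Delta\ \ \text{for (QP)},\qquad \ell\le2C_m\sqrt\Delta\,\big(1+\log^*(4\Delta/\mu)\big)^{m-1}\ \ \text{for (P)}.
$$

*The dual sequence converges, and its limit solves* (D) *if $\sum_\nu k^\nu=\infty$. With $V:=2(\|\sqrt{\lambda^*}\|+\sqrt\Delta)\,\ell$ we have*

$$
\sum_\nu k^\nu\sum_j\lambda_j^{\nu+1}|g_j(x^\nu)|=\sum_\nu\|\lambda^{\nu+1}-\lambda^\nu\|_1\le V,\qquad \sum_\nu k^\nu|f(x^\nu)-d^*|\le\Delta+V .
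$$

Proof. Taking $\lambda=\lambda^*$ in (3) gives $\mathcal D(\lambda^*,\lambda^\nu)\le\Delta$ and

$$
\sum_\nu k^\nu\big(d^*-d(\lambda^{\nu+1})\big)\le\Delta. \tag{8}
$$

By (2), $h(\lambda^*,\lambda^\nu)\le\sqrt\Delta$. Hence $\delta\le2\sqrt\Delta$, and Theorems 1 and 2 give the bounds on $\ell$. In particular $(\lambda^\nu)_\nu$ converges. If $\sum k^\nu=\infty$, then (8) and monotonicity give $d(\lambda^\nu)\to d^*$, and the limit is optimal by upper semicontinuity.

By (1), $k^\nu\lambda_j^{\nu+1}g_j(x^\nu)=\lambda_j^\nu-\lambda_j^{\nu+1}$. Together with $\|p-q\|_1\le h(p,q)\,\|\sqrt p+\sqrt q\|$ this proves the estimate for the first sum. The last estimate follows from it, from (8), and from $f(x^\nu)=d(\lambda^{\nu+1})+(\lambda^{\nu+1})^Tg(x^\nu)$. ∎

A solvable program (QP) has a dual solution and no duality gap, so Theorem 3 contains Theorem 1 of [10]. For such a program the bounds involve only $m$, $\lambda^0$ and $\lambda^*$. Since $Qx^\nu=A^T\lambda^{\nu+1}-c$, the sequence $(Qx^\nu)_\nu$ also has finite length, and so does $(x^\nu)_\nu$ if $Q$ is positive definite.

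## 5. Lower Bounds for Linear and Piecewise Linear Programs

We first show that the constant in Theorem 1 must be exponential. We combine two known facts. The Klee–Minty cube has an exponentially long parametric path [6], and for linear objectives the entropic gradient flow follows a central path [7]. We derive what we need of both.

Theorem 4. *For every even $m\ge4$ there are a linear program with $m$ constraints satisfying Assumption A and a start $\lambda^0>0$ such that, with $k^\nu\equiv1$ and $N=\infty$, we have $\ell\ge2^{m/2-2}$ and $\delta\le\sqrt m$.*

Proof. Let $n:=m/2$ and $y_0:=0$. Consider the cube $y_{j-1}/3\le y_j\le1-y_{j-1}/3$, $j=1,\dots,n$, with the slacks

$$
\lambda_{2j-1}:=y_j-y_{j-1}/3,\qquad\lambda_{2j}:=1-y_{j-1}/3-y_j .
$$

The slack vectors form a polytope $Z=\{\lambda\ge0:A^T\lambda=c\}\subset[0,1]^m$, where $A$ is an $m\times n$ matrix of rank $n$. It contains a positive vector, and on it $y$ is a linear function of $\lambda$. Choose $b$ and $u$ with $b^T\lambda=y_n$ and $u^T\lambda=\sum_{j<n}6^{j-n}y_j$ on $Z$.

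The program $\min\{c^Tx:Ax\ge b\}$ has dual feasible set $Z$, so it is solvable. Its solution set is bounded: $Ap\ge0$ and $c^Tp\le0$ imply $Ap=0$ because $Z$ contains a positive vector, and then $p=0$.

For $t\in[-1,1]$, maximize $(u+tb)^T\lambda$ over $Z$ by eliminating $y_n,\dots,y_2$ in turn. When $y_j$ is reached, its coefficient is $6^{j-n}\xi_j$, where $\xi_n=t$ and $\xi_{j-1}=1-2|\xi_j|$. So $\xi_1$ is the $(n-1)$–fold iterate of the tent map. There are thus points $-1=t_0<\dots<t_{2^{n-1}}=1$ at which $\xi_1$ is alternately $-1$ and $1$. At these points every maximizer has $\lambda_1=y_1$ alternately equal to $0$ and $1$.

Let $\lambda(t)$ maximize $s(u+tb)^T\lambda-\sum_j\lambda_j(\log\lambda_j-1)$ over $Z$. The entropy term is bounded on $Z$. For large $s$, the values $\lambda_1(t_i)$ are therefore alternately below $1/16$ and above $9/16$. Fix such an $s$.

The curve $\lambda(t)$ is positive and smooth, and $\log\lambda(t)-s(u+tb)$ lies in the range of $A$. Differentiating, with $\Lambda:=\operatorname{diag}(\lambda)$, we obtain $\dot\lambda=sG(\lambda)$, where

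$$
G(\lambda):=\Lambda\big(b-AX(\lambda)\big),\qquad X(\lambda):=(A^T\Lambda A)^{-1}A^T\Lambda b .
$$

For small $k$, the implicit Euler scheme $\lambda^{\nu+1}=\lambda^\nu+kG(\lambda^{\nu+1})$ with $\lambda^0=\lambda(-1)$ has a positive solution for $\nu k\le2s$. It approximates $\lambda(-1+\nu k/s)$ uniformly as $k\to0$.

Since $A^TG=0$, we have $A^T\lambda^{\nu+1}=c$. Hence $x^\nu:=X(\lambda^{\nu+1})$ satisfies the update in (1) and is a stationary point of the strictly convex function $\mathcal F(\cdot,\lambda^\nu,k)$. The Euler iterates are therefore the MBFM iterates.

For small $k$, the number $\sqrt{\lambda_1^\nu}$ crosses $[1/4,3/4]$ at least $2^{n-1}$ times, so $\ell\ge2^{n-2}$. All iterates lie in $Z$, so $\delta\le\sqrt m$. Finally, replacing $b$ by $kb$ and $k$ by $1$ leaves the dual sequence unchanged. ∎

For Theorem 2 we start from continuous paths. Let $\gamma:[0,1]\to(0,1]^m$ be continuous and piecewise $C^1$, with logarithmic velocity $w:=\dot\gamma/\gamma$. We call $\gamma$ *admissible* if for some $\beta\ge0$

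$$
w(t)^T(\gamma(u)-\gamma(t))\ge\beta(u-t)\qquad\text{for all }u\ge t, \tag{9}
$$

whenever $t$ is not a break point. We call it *strictly admissible* if $\beta>0$. It has *size at most $M$* if $|w_j|\le M$ and $\gamma_j\ge1/M$ throughout.

Lemma 6. *For all integers $m,J\ge1$ there is a strictly admissible path in $(0,1]^m$ whose first coordinate runs from $1/4$ to $1$ at least $J^{m-1}$ times. It has size at most $M$, where $\log^*M\le c_m'J$ and $c_m'$ depends only on $m$.*

Proof. For $m=1$ take $\gamma(t)=4^{t-1}$. Suppose that $\gamma$ is such a path in dimension $m$, of size at most $M$. The return path $\tilde\gamma(t):=\gamma(1)^{1-t}\gamma(0)^t$ is monotone in every coordinate. It is therefore admissible, and its size is at most $M$. Let $\gamma^1,\dots,\gamma^{2J}$ be alternately $\gamma$ and $\tilde\gamma$.

We build a path on $[0,4J]$ with one additional coordinate $y$. Define $y_{2J}:=1$ and, going backwards,

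$$
a_i:=4mM/y_i,\qquad y_{i-1}:=\tfrac12y_ie^{-a_i}.
$$

On $[2i-2,2i-1]$ the first $m$ coordinates run through $\gamma^i$, while $y$ grows from $y_{i-1}$ to $y_i/2$ with logarithmic velocity $a_i$. On $[2i-1,2i]$ the first $m$ coordinates rest, while $y$ grows to $y_i$ with logarithmic velocity $\log2$.

We check (9). For $t\in(2i-1,2i)$ its left side equals $(y(u)-y(t))\log2$. Let $t\in(2i-2,2i-1)$. If $u\le2i$, the first $m$ coordinates contribute a nonnegative amount. If $u>2i$, they contribute at least $-mM$, while $\frac12a_i(y(u)-y(t))\ge\frac14a_iy_i=mM$. In both cases the left side is at least $\frac12a_i(y(u)-y(t))$. Since $\dot y$ has a positive lower bound, the new path is strictly admissible after rescaling time to $[0,1]$.

With $a_0:=4mM/y_0$ we have $a_{i-1}=2a_ie^{a_i}\le\exp(\exp a_i)$, and also $a_0\ge4J$. The rescaled path has size at most $a_0^2$, and

$$
\log^*(a_0^2)\le\log^*(4mM)+4J+1\le\log^*M+2m+4J+1 .
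$$

The number of runs of the first coordinate has been multiplied by $J$. This completes the induction. ∎

Theorem 5. *For every $m\ge2$ there is a constant $c_m$ with the following property. For every integer $J\ge1$ there are a convex piecewise linear $f:\mathbb R^m\to\mathbb R$, a start $\lambda^0>0$ and geometrically increasing parameters $k^\nu\ge1$ such that $\min\{f(x):x\ge0\}$ satisfies Assumption A, has a dual solution, and gives, for $N=\infty$,*

$$
\ell\ge\tfrac12J^{m-1},\qquad\delta\le\sqrt m,\qquad1+\log^*(\delta^2/\mu)\le c_mJ .
$$

Proof. Take $\gamma$ from Lemma 6. Choose a partition $0=t_0<\dots<t_T=1$ that contains the break points and the endpoints of the runs of the first coordinate. Put $\lambda^\nu:=\gamma(t_\nu)$ and $v^\nu:=1-\lambda^\nu/\lambda^{\nu+1}$.

As the mesh tends to zero, $v^\nu/(t_{\nu+1}-t_\nu)$ differs from the left limit of $w$ at $t_{\nu+1}$ by a uniformly vanishing amount. Since $\gamma$ is Lipschitz and $\beta>0$ in (9), a sufficiently fine partition satisfies

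$$
b_{\nu i}:=(v^\nu)^T(\lambda^{i+1}-\lambda^{\nu+1})>0\qquad\text{for }0\le\nu<i<T .
$$

Define $b_{\nu i}$ by the same formula for all $\nu,i<T$. Choose $\eta\in(0,1)$ so small that $\eta\le b_{\nu i}$ for $\nu<i$, and $\eta^2+\eta|b_{\nu i}|\le1$ for all $\nu,i$. Put

$$
k^\nu:=\eta^{-2\nu},\qquad\varphi_\nu(\lambda):=\eta^{2\nu}\big((v^\nu)^T(\lambda-\lambda^{\nu+1})-\eta\big),\qquad\varphi:=\min_{\nu<T}\varphi_\nu .
$$

We have $\varphi_i(\lambda^{i+1})=-\eta^{2i+1}$. For $\nu<i$ we have $\varphi_\nu(\lambda^{i+1})\ge0$, and for $\nu>i$ we have $\varphi_\nu(\lambda^{i+1})\ge-\eta^{2\nu-1}\ge-\eta^{2i+1}$. Hence $\varphi(\lambda^{i+1})=\varphi_i(\lambda^{i+1})$.

Now let

$$
f(x):=\max_{\lambda\in[0,1]^m}\big(\lambda^Tx+\varphi(\lambda)\big).
$$

This function is convex and piecewise linear. It is at least $\sum_jx_j$ plus a constant, so Assumption A holds. By biconjugation, $d$ equals $\varphi$ on $[0,1]^m$ and $-\infty$ elsewhere, so (D) is solvable.

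For $\nu<T$ put $x^\nu:=-v^\nu/k^\nu$. The function $\lambda^Tx^\nu+\varphi_\nu(\lambda)$ is constant in $\lambda$. Thus $\lambda^{\nu+1}$ attains the maximum defining $f(x^\nu)$, and $\lambda^{\nu+1}\in\partial f(x^\nu)$. Moreover $1+k^\nu x^\nu=\lambda^\nu/\lambda^{\nu+1}$. It follows that $x^\nu$ is the unique minimizer of the strictly convex function $\mathcal F(\cdot,\lambda^\nu,k^\nu)$, and that the MBFM generates $\lambda^1,\dots,\lambda^T$.

Each run of the first coordinate contributes at least $1/2$ to $\ell$. All later iterates have finite dual value and so lie in $[0,1]^m$, which gives $\delta\le\sqrt m$. Finally $\delta^2/\mu\le mM$, and $\log^*(mM)\le c_m'J+2m$. ∎

For $m\ge2$, neither the iterated logarithm nor its exponent in Theorem 2 can therefore be improved. We have not determined the best base in Theorem 1, which lies between $\sqrt2$ and $9$. Our constant $C_m$ is triply exponential, and we do not claim that it is close to optimal. Both lower bounds concern $\ell/\delta$ rather than $\ell/\sqrt\Delta$, and we leave open whether Theorem 5 holds with a constant penalty parameter.

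## 6. References

1. J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin, 1998
2. H. Chen, J. Fan, A. M.-C. So: A Unified Framework for Iterate Convergence of Bregman Proximal Methods, arXiv:2608.05536, 2026
3. H. Chen, A. M.-C. So: On the Iterate Convergence of Bregman Projected Gradient Method, arXiv:2608.05035, 2026
4. D. D'Acunto, K. Kurdyka: Bounding the Length of Gradient Trajectories, Annales Polonici Mathematici 127 (2021), 13–50
5. A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant: Rectifiability of Self-contracted Curves in the Euclidean Space and Applications, Journal of Geometric Analysis 25 (2015), 1211–1239
6. B. Gärtner, C. Helbling, Y. Ota, T. Takahashi: Large Shadows from Sparse Inequalities, arXiv:1308.2495, 2013
7. A. N. Iusem, B. F. Svaiter, J. X. da Cruz Neto: Central Paths, Generalized Proximal Point Methods, and Cauchy Trajectories in Riemannian Manifolds, SIAM Journal on Control and Optimization 37 (1999), 566–588
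8. A. N. Iusem, B. F. Svaiter, M. Teboulle: Entropy-like Proximal Methods in Convex Programming, Mathematics of Operations Research 19 (1994), 790–814
9. D. L. Jensen, R. Polyak: The Convergence of a Modified Barrier Method for Convex Programming, IBM Journal of Research and Development 38 (1994), 307–321
10. S. O. Krumke: On the Convergence of a Modified Barrier Function Method for Convex Quadratic and Linear Programming, Universität Würzburg
11. P. Manselli, C. Pucci: Maximum Length of Steepest Descent Curves for Quasi-convex Functions, Geometriae Dedicata 38 (1991), 211–227
12. R. Polyak: Modified Barrier Functions (Theory and Methods), Mathematical Programming 54 (1992), 177–222
13. R. Polyak, M. Teboulle: Nonlinear Rescaling and Proximal-like Methods in Convex Optimization, Mathematical Programming 76 (1997), 265–284
14. M. J. D. Powell: Some Convergence Properties of the Modified Log Barrier Method for Linear Programming, SIAM Journal on Optimization 5 (1995), 695–739
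15. M. Teboulle: Convergence of Proximal-like Algorithms, SIAM Journal on Optimization 7 (1997), 1069–1083
16. V. Zolotov: Sets with Small Angles in Self-contracted Curves, arXiv:1804.00234, 2018
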